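\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[$S$-transform: a law of inertia]{Free multiplicative convolution and the argument of the $S$-transform: a law of inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note determines what is left unchanged under multiplication by free positive random variables. Let $\mu_1,\mu_2$ be probability measures on $\RR$ with no atom at zero. We show that $\mu_1\boxtimes\nu_1=\mu_2\boxtimes\nu_2$ for some probability measures $\nu_1,\nu_2$ on $(0,\infty)$ if and only if the $S$-transforms of $\mu_1$ and $\mu_2$ have the same argument on $(-1,0)$. Equivalently, $\mu_1^{\boxplus s}$ and $\mu_2^{\boxplus s}$ give the same mass to $(0,\infty)$ for every real $s\geq1$. Compactly supported examples with mean zero show that no interval of exponents $s$ can be left out.
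\end{abstract}
\maketitle

\section{Introduction}

Voiculescu's $S$-transform \cite{V87,BV93} turns the free multiplicative convolution $\boxtimes$ into a product of functions. Raj Rao and Speicher \cite{RS} found that a random variable $x$ with mean zero and nonzero variance has two $S$-transforms, $S_x$ and $\tilde S_x$, and that a free factor $y$ with nonzero mean multiplies both by the same series $S_y$. The quotient $S_x/\tilde S_x$ is therefore the same for $x$ and for $xy$. We ask how far this conservation law can be extended. The model is Sylvester's law of inertia: the only invariant of an invertible Hermitian matrix $x$ under the congruences $x\mapsto \sqrt y\,x\sqrt y$, $y>0$, is its number of positive eigenvalues. We answer the same question when $y$ is required to be free from $x$. For distributions with no atom at zero, and without any moment assumptions, the argument of the $S$-transform on $(-1,0)$ is a complete invariant, and it records the inertia of all free compressions of $x$ (Theorem \ref{thm:main}). For compactly supported distributions, bounded multipliers suffice (Theorem \ref{thm:compact}). Every analytic function with the right range and the right form at $0$ is the invariant of a compactly supported distribution with mean zero (Theorem \ref{thm:realize}). For such distributions $S_x/\tilde S_x$ gives the germ of the invariant at $0$, and we construct examples which show that this germ is not enough (Theorem \ref{thm:sharp}).

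The closest earlier work is that of Arizmendi, Hasebe and Kitagawa \cite{AHK}. After the symmetric case had been treated in \cite{AP}, they defined the $S$-transform for arbitrary measures on $\RR$ and proved that it is multiplicative. They also characterized Boolean stable mixtures by a symmetry of this transform. The invariance of the argument is immediate from their theorem. Its completeness, which to our knowledge is new, needs two further facts. Although $S$-transforms can have singularities on $(-1,0)$, these cancel in the quotient of two transforms with the same argument. And every positive real-analytic function on $(-1,0)$ is a quotient of $S$-transforms of measures on $(0,\infty)$.

\section{Main result: the argument is the only invariant}

We write $\cP$ for the set of Borel probability measures on $\RR$ with no atom at $0$, and $\cP_+$ for those concentrated on $(0,\infty)$. As usual, $\CC^\pm$ are the open upper and lower half-planes, and
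$$G_\mu(z)=\int\frac{d\mu(s)}{z-s},\qquad F_\mu=\frac1{G_\mu},\qquad \psi_\mu(z)=\int\frac{sz}{1-sz}\,d\mu(s),$$
so that $zG_\mu(z)=1+\psi_\mu(1/z)$. A free convolution cannot in general be undone by another one. Hence we allow a multiplier on each side.

\begin{definition}
Two measures $\mu_1,\mu_2\in\cP$ are \emph{freely congruent} if $\mu_1\boxtimes\nu_1=\mu_2\boxtimes\nu_2$ for some $\nu_1,\nu_2\in\cP_+$.
\end{definition}

This is the smallest equivalence relation which identifies $\mu$ with $\mu\boxtimes\nu$ for all $\nu\in\cP_+$.

We recall the tools that we need. Let $D$ be a half-plane or a Jordan domain. Consider a holomorphic self-map of $D$ which is not an automorphism with a fixed point in $D$. Its iterates converge to a point of the closure of $D$ in the Riemann sphere, its \emph{Denjoy--Wolff point}. If the map has a fixed point in $D$, then this is that point. By a theorem of Heins (\cite{He}, see \cite[Theorem 1.1]{BBH}), the Denjoy--Wolff point is continuous under pointwise convergence of such maps. We take from \cite{BBH} the idea of applying this theorem to subordination functions.

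For $0<t\leq1$ let $\mu^{[t]}$ be the image of the free convolution power $\mu^{\boxplus 1/t}$ under $s\mapsto ts$. It is the distribution of the compression by a free projection of trace $t$ \cite{NS}, and $(\mu^{[r]})^{[t]}=\mu^{[rt]}$. Put $f_t:=F_{\mu^{[t]}}$. For $0<t<1$ and $z\in\CC^+\cup\RR$ let $W(t,z)$ be the Denjoy--Wolff point of the self-map
$$w\mapsto z+(1-t)F_\mu(w)$$
of $\CC^+$. This map is asymptotic to $(1-t)w$ as $w\to i\infty$, so $W(t,z)$ exists and is finite. The subordination theorem of Belinschi and Bercovici \cite{BB04,BB05} says that
\begin{equation}\label{eq:sub}
f_t(z)=\frac t{1-t}\bigl(W(t,z)-z\bigr)
\end{equation}
for $z\in\CC^+$. By Heins' theorem, \eqref{eq:sub} extends $f_t(z)$ to a jointly continuous function on $(0,1)\times(\CC^+\cup\RR)$. In this notation the results of \cite[Section 1.2, Theorem 1.1]{AHK} read as follows.

\begin{theorem}[Arizmendi, Hasebe, Kitagawa]\label{thm:AHK}
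For $\mu\in\cP$ we have $f_t(0)\neq0$ for all $0<t<1$. Define $S_\mu$ and $\chi_\mu$ on $(-1,0)$ by
$$S_\mu(-t):=-1/\overline{f_t(0)},\qquad \chi_\mu(u):=\frac u{1+u}S_\mu(u).$$
Then $\psi_\mu(\chi_\mu(u))=u$, in the sense of a nontangential limit from $\CC^+$ if $\chi_\mu(u)$ is real. The function $S_\mu$ determines $\mu$. For $\nu\in\cP_+$ we have $\mu\boxtimes\nu\in\cP$ and $S_{\mu\boxtimes\nu}=S_\mu S_\nu$.
\end{theorem}

For $\nu\in\cP_+$ this is the usual $S$-transform: $\chi_\nu$ is the inverse of the bijection $\psi_\nu:(-\infty,0)\to(-1,0)$, and $S_\nu$ is positive and real-analytic.

In general, \eqref{eq:sub} gives $\chi_\mu(-t)=1/\overline{W(t,0)}$. If $\omega\in\CC^+$ satisfies $\psi_\mu(\omega)=-t$, then $1/\bar\omega\in\CC^+$ is a fixed point of $(1-t)F_\mu$. Thus, for $0<t<1$,
\begin{equation}\label{eq:identify}
\omega\in\CC^+\ \text{and}\ \psi_\mu(\omega)=-t\quad\Longrightarrow\quad\chi_\mu(-t)=\omega.
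\end{equation}

\begin{definition}
The \emph{inertia function} of $\mu\in\cP$ is the continuous function $\theta_\mu:(0,1)\to[0,\pi]$ given by
$$\theta_\mu(t):=\arg f_t(0)=\arg\chi_\mu(-t)=\arg\bigl(-S_\mu(-t)\bigr).$$
\end{definition}

Our first proposition explains the name. Its proof integrates the known Burgers equation for free compression, for which see \cite{ST}.

\begin{proposition}\label{prop:inertia}
For $\mu\in\cP$ and $0<t\leq1$ we have
$$t\,\mu^{[t]}\bigl((0,\infty)\bigr)=\frac1\pi\int_0^t\theta_\mu(r)\,dr.$$
\end{proposition}

\begin{proof}
We claim that
\begin{equation}\label{eq:arg}
t\int\arg(z-s)\,d\mu^{[t]}(s)=\int_0^t\arg f_r(z)\,dr,\qquad z\in\CC^+.
\end{equation}
Suppose first that $\mu$ has compact support, and let $R$ be its $R$-transform. For $|z|$ large, uniformly in $t$, the value $g=1/f_t(z)$ solves $z=1/g+R(tg)$. Put
$$L(t,z):=t(zg-1-\log g)-\int_0^{tg}R(w)\,dw.$$
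The partial derivative of the right side with respect to $g$ vanishes. Hence $\partial_zL=tg$ and $\partial_tL=-\log g$. Moreover, $L-t\log z\to0$ as $z\to\infty$, and $L\to0$ as $t\to0$. Therefore
$$t\int\log(z-s)\,d\mu^{[t]}(s)=L(t,z)=\int_0^t\log f_r(z)\,dr.$$
This gives \eqref{eq:arg} for large $z$, and then for all $z\in\CC^+$, because both sides are harmonic.

A general $\mu$ is a weak limit of compactly supported measures. By \eqref{eq:sub} and Heins' theorem their functions $f_r$ converge pointwise to those of $\mu$, so their compressions converge weakly. The integrands in \eqref{eq:arg} are bounded and continuous, and the claim follows.

Now let $z=i\ee\to0$. The measure $\mu^{[t]}$ has no atom at $0$, by assumption if $t=1$ and because $f_t(0)\neq0$ if $t<1$. Dominated convergence finishes the proof.
\end{proof}

The function $S_\mu$ need not be analytic at points where it is real. We show next that it always extends to one side of such a point, and that the side depends only on its sign.

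\begin{proposition}\label{prop:reflect}
{\rm (1)} Let $\mu\in\cP$, $0<t_0<1$ and $c(t):=f_t(0)$. If $0<\theta_\mu(t_0)<\pi$, then $c$ is analytic at $t_0$. If $\theta_\mu(t_0)=0$, then $c$ extends holomorphically to a lower half-disc centered at $t_0$, continuously up to the diameter. If $\theta_\mu(t_0)=\pi$, the same holds for an upper half-disc.

{\rm (2)} If $\mu_1,\mu_2\in\cP$ have the same inertia function, then $S_{\mu_1}/S_{\mu_2}$ is positive and real-analytic on $(-1,0)$.
\end{proposition}

\begin{proof}
(1) In the first case $w_0=W(t_0,0)$ lies in $\CC^+$, and the Schwarz lemma gives $|(1-t_0)F_\mu'(w_0)|<1$. By the implicit function theorem the fixed point $W(t,0)$ is analytic at $t_0$, and so is $c$.

Let now $c_0:=c(t_0)>0$. By joint continuity there is an $\ee>0$ with $[t_0,t_0+\ee]\subset(0,1)$ such that
$$|f_r(z)-c_0|<c_0/2\qquad\text{for } t_0\leq r\leq t_0+\ee,\ z\in D,$$
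where $D:=\{z\in\CC^+:|z|<\ee\}$. Put $\delta:=\min\{1,\ee/(2c_0)\}$, and fix $r\in(t_0,t_0+\ee)$ so close to $t_0$ that $v_0:=1-t_0/r<\delta$. On $D$ we have $0<\arg f_r<\pi/6$ and $|f_r|<3c_0/2$. So for every $v$ in the sector
$$\Gamma:=\{v:0<|v|<\delta,\ 0\leq\arg v<\pi/2\}$$
the function $vf_r$ maps $D$ into $D\cap\{|z|<3\ee/4\}$. Let $A(v)\in\overline D$ be its Denjoy--Wolff point. By Heins' theorem $A$ is continuous on $\Gamma$. The iterates of $vf_r$ at a given point of $D$ are uniformly bounded holomorphic functions of $v$, so $A$ is holomorphic in the interior of $\Gamma$.

For real $v\in\Gamma$ these are also the iterates of the self-map $vF_{\mu^{[r]}}$ of $\CC^+$. Applying \eqref{eq:sub} to $\mu^{[r]}$, with $t=1-v$ and $z=0$, we get
$$c\bigl(r(1-v)\bigr)=\frac{1-v}v\,A(v),\qquad 0<v<\delta.$$
The sector contains an upper half-disc centered at $v_0$, and $v\mapsto r(1-v)$ sends it to a lower half-disc centered at $t_0$. This gives the extension.

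If $c_0<0$, use $|c_0|$ in the estimates. Then $5\pi/6<\arg f_r<\pi$ on $D$, and the same proof works with the complex conjugate of $\Gamma$.

(2) Let $c_1,c_2$ be the two functions from (1). They have no zeros and have the same argument, so
$$S_{\mu_1}(-t)/S_{\mu_2}(-t)=c_2(t)/c_1(t)>0.$$
At each $t_0$, either both functions are analytic, or both extend to the same side. In the second case $c_2/c_1$ is holomorphic in a small half-disc, continuous up to the diameter and real there. By the Schwarz reflection principle it is analytic at $t_0$.
\end{proof}

It remains to construct the multipliers. The idea that a suitable free factor can absorb an analytic perturbation goes back to Bercovici and Voiculescu \cite{BV95}, who used it for $\boxplus$ and small perturbations near the origin. Here we need it on the whole interval, with no control at the endpoints.

We will use their description of $\boxtimes$-infinitely divisible laws \cite[Theorem 6.13]{BV93} in the following form. Let $v$ be holomorphic on $\CC\setminus[0,\infty)$ and real on $(-\infty,0)$, with $\Im v\leq0$ on $\CC^+$. Then $w\mapsto we^{v(w)}$ is an increasing bijection of $(-\infty,0)$, and its inverse extends to a holomorphic self-map $\eta$ of $\CC\setminus[0,\infty)$ with $\eta(\CC^+)\subset\CC^+$. (Indeed, $\eta=\psi_\lambda/(1+\psi_\lambda)$ for an infinitely divisible law $\lambda$ on $[0,\infty)$.)

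\begin{proposition}\label{prop:quotient}
Let $g:(-1,0)\to\RR$ be real-analytic.

{\rm (1)} There are $\nu_1,\nu_2\in\cP_+$ with $S_{\nu_2}/S_{\nu_1}=e^g$ on $(-1,0)$.

{\rm (2)} If $g$ extends analytically to a neighborhood of $0$, then $\nu_1$ and $\nu_2$ can be chosen with bounded support.
\end{proposition}

\begin{proof}
For (1) put $a=b=0$. For (2) put $a=1$, and choose $b>0$ such that $g$ is real-analytic on $(-1,b)$. In both cases $g$ extends holomorphically to a complex neighborhood of $(-1,b)$. Since $g$ is real on the interval, we can shrink this neighborhood so that $|\Im g|<1$ on it. It contains a domain
$$U=\{u:-1<\Re u<b,\ |\Im u|<h(\Re u)\},$$
where $h$ is continuous on $[-1,b]$, positive inside and zero at the endpoints.

Let $\psi_0$ be a conformal map of $\CC^+$ onto the Jordan domain $U\cap\CC^+$ whose boundary extension sends $(-\infty,a)$ increasingly onto $(-1,b)$ and has $\psi_0(0)=0$. This prescribes at most three boundary values. By reflection, $\psi_0$ maps $\CC\setminus[a,\infty)$ conformally onto $U$. On this slit plane put
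$$v_1(w):=\log(a-w),\qquad v_2(w):=\log(a-w)+g(\psi_0(w)).$$
Both functions are real on $(-\infty,a)$. Their imaginary parts are bounded harmonic functions on $\CC^+$, with upper limits at most $1-\pi<0$ at the points of $(a,\infty)$. The maximum principle for bounded harmonic functions allows the two exceptional boundary points $a$ and $\infty$, and gives $\Im v_j\leq0$ on $\CC^+$.

Let $\eta_j$ be the inverse of $we^{v_j(w)}$, as above, and put $\psi_j:=\psi_0\circ\eta_j$ for $j=1,2$. This function is holomorphic on $\CC\setminus[0,\infty)$, maps $\CC^+$ into itself, and increases from $-1$ to $0$ on $(-\infty,0)$. Its Nevanlinna representation therefore has the form
$$1+\psi_j(z)=\int_{(0,\infty)}\frac{d\sigma_j(s)}{s-z},\qquad \int_{(0,\infty)}\frac{d\sigma_j(s)}s=1.$$
So $\psi_j=\psi_{\nu_j}$, where $\nu_j\in\cP_+$ is the image of $s^{-1}d\sigma_j(s)$ under $s\mapsto1/s$. For $-1<u<0$ and $w=\psi_0^{-1}(u)$ we have $\chi_{\nu_j}(u)=we^{v_j(w)}$, and hence
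$$S_{\nu_2}(u)/S_{\nu_1}(u)=e^{v_2(w)-v_1(w)}=e^{g(u)}.$$

In case (2), $\psi_0$ and $v_j$ are holomorphic at $0$. The local inverse of $we^{v_j(w)}$ then continues $\eta_j$, and thus $\psi_j$, to a neighborhood of $0$, with real values on the real axis. So $\sigma_j$ vanishes near $0$, and $\nu_j$ has bounded support.
\end{proof}

In particular, the $S$-transform identifies the group of fractions of the semigroup $(\cP_+,\boxtimes)$ with the group of \emph{all} positive real-analytic functions on $(-1,0)$. We can now prove the law of inertia.

\begin{theorem}\label{thm:main}
Let $\mu_1,\mu_2$ be probability measures on $\RR$ with no atom at $0$. The following are equivalent.

{\rm (1)} $\mu_1$ and $\mu_2$ are freely congruent.

{\rm (2)} $\theta_{\mu_1}=\theta_{\mu_2}$, that is, $S_{\mu_1}$ and $S_{\mu_2}$ have the same argument on $(-1,0)$.

{\rm (3)} $\mu_1^{\boxplus s}((0,\infty))=\mu_2^{\boxplus s}((0,\infty))$ for every real $s\geq1$.
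\end{theorem}

Note that the case $s=1$ of (3) is Sylvester's condition. Note also that the zero set of an inertia function is allowed to be arbitrarily irregular in the proof.

\begin{proof}
Since $S_\nu>0$ for $\nu\in\cP_+$, Theorem \ref{thm:AHK} gives $\theta_{\mu\boxtimes\nu}=\theta_\mu$. So (1) implies (2). The measures $\mu^{\boxplus s}$ and $\mu^{[1/s]}$ give the same mass to $(0,\infty)$, and inertia functions are continuous. So (2) and (3) are equivalent by Proposition \ref{prop:inertia}.

Assume (2). By Proposition \ref{prop:reflect} the function $g=\log(S_{\mu_1}/S_{\mu_2})$ is real-valued and real-analytic on $(-1,0)$. Proposition \ref{prop:quotient} provides $\nu_1,\nu_2\in\cP_+$ with $S_{\mu_1}S_{\nu_1}=S_{\mu_2}S_{\nu_2}$. By Theorem \ref{thm:AHK} this means $\mu_1\boxtimes\nu_1=\mu_2\boxtimes\nu_2$.
\end{proof}

\section{Case of compact support and mean zero}

We now relate the inertia function to the two series of \cite{RS}. Let $\mu\in\cP$ have compact support and mean zero. Near $0$ we can write $\psi_\mu=q^2$, where $q$ is holomorphic, has real coefficients, and satisfies $q(0)=0<q'(0)$. Let $\beta$ be the local inverse of $q$. The two $S$-transforms of \cite[Definition 2.4]{RS} are
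$$S(z)=\frac{1+z}z\,\beta(\sqrt z),\qquad \tilde S(z)=\frac{1+z}z\,\beta(-\sqrt z).$$
For small $t>0$ the point $\beta(i\sqrt t)$ lies in $\CC^+$. By \eqref{eq:identify}, and with $\sqrt{-t}=i\sqrt t$, we get
\begin{equation}\label{eq:germ}
\chi_\mu(-t)=\beta(i\sqrt t),\qquad S(-t)/\tilde S(-t)=e^{2i\theta_\mu(t)}.
\end{equation}
Thus $S/\tilde S$ carries the same information as the germ of $\theta_\mu$ at $0$. Only the odd part of $\log(\beta(w)/w)$ contributes to the argument, so
\begin{equation}\label{eq:form}
\theta_\mu(t)=\frac\pi2+\sqrt t\,a(t),
\end{equation}
where $a$ is real-analytic at $0$.

\begin{theorem}\label{thm:compact}
If $\mu_1,\mu_2\in\cP$ have compact support and are freely congruent, then $\mu_1\boxtimes\nu_1=\mu_2\boxtimes\nu_2$ for some $\nu_1,\nu_2\in\cP_+$ with bounded support.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:quotient}(2) and the proof of Theorem \ref{thm:main}, it suffices to show that $S_{\mu_1}/S_{\mu_2}$ extends analytically to $0$ with a nonzero value there.

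Suppose that $\mu$ has compact support and mean $m\neq0$, and let $\chi$ be the local inverse of $\psi_\mu$ at $0$. For small $t>0$ the real number $w=1/\chi(-t)\sim-m/t$ is a fixed point of $(1-t)F_\mu$. The function $F_\mu$ is holomorphic there, and
$$0<(1-t)F_\mu'(w)=(1-t)\bigl(1+O(t^2)\bigr)<1.$$
So $w$ attracts nearby points of $\CC^+$, and $w=W(t,0)$. Hence $\chi_\mu=\chi$ near $0$. It follows that $S_\mu$ extends analytically to $0$ with value $1/m$, and that $\theta_\mu\in\{0,\pi\}$ near $0$.

Comparing with \eqref{eq:form}, we see that either both of $\mu_1,\mu_2$ have mean zero or neither has. In the second case we are done. In the first case let $\beta_1,\beta_2$ be their functions $\beta$. The quotient $B=\beta_1/\beta_2$ is holomorphic at $0$, has real coefficients, and $B(0)>0$. By \eqref{eq:germ},
$$B(i\sqrt t)=S_{\mu_1}(-t)/S_{\mu_2}(-t)$$
for small $t>0$, and this number is real. So the odd coefficients of $B$ vanish, and the quotient is a convergent power series in $t$.
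\end{proof}

The next theorem shows that an analytic inertia function of such a centered measure is subject to no condition besides \eqref{eq:form} and its range.

\begin{theorem}\label{thm:realize}
Let $a$ be a real-valued, real-analytic function on an open interval containing $[0,1)$. Suppose that $\theta(t):=\pi/2+\sqrt t\,a(t)$ lies in $[0,\pi]$ for $0<t<1$. Then $\theta=\theta_\mu$ for some compactly supported $\mu\in\cP$ with mean zero.
\end{theorem}

\begin{proof}
The function $\ell(w):=w\,a(-w^2)$ is holomorphic near the open segment from $-i$ to $i$, and $|\ell|\leq\pi/2$ on this segment. Choose a Jordan domain
$$V=\{w:|\Im w|<1,\ |\Re w|<h(\Im w)\}$$
inside the unit disc, with $h$ even, on which $\ell$ is holomorphic and $|\ell|<2$. Let $Q$ be the conformal map of the strip $|\Re\xi|<2$ onto $V$ with $Q(0)=0<Q'(0)$. It commutes with the reflections in both axes, so it preserves the half-axes and the quadrants. By Carath\'eodory's theorem, $Q(\xi)\to i$ as $\Im\xi\to+\infty$.

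The function $k:=\ell\circ Q$ is real on $(-2,2)$. Cauchy's estimate gives $|k'|\leq2$ for $|\Re\xi|\leq1$, so $|\Im k(\xi)|\leq2|\Im\xi|$ there. Put
$$\Delta:=\{\xi\in\CC^+:|\Re\xi|<1\},\qquad \Lambda(\xi):=\log\xi-2\xi^2+k(\xi).$$
Then $\Im\Lambda=0$ on $(0,1]$ and $\Im\Lambda=\pi$ on $[-1,0)$. For $y>0$ we have
\begin{align*}
\Im\Lambda(1+iy)&\leq y-4y+2y<0,\\
\Im\Lambda(-1+iy)&\geq\pi-y+4y-2y>\pi,\\
\Im\Lambda(iy)&=\theta(t)\in[0,\pi],\quad\text{where } Q(iy)=i\sqrt t.
\end{align*}
Also, $\Re\Lambda\to-\infty$ as $\xi\to0$, and $\Re\Lambda\to+\infty$ as $\xi\to\infty$ in $\overline\Delta$.

Let $0<\Im\zeta<\pi$. Remove a small half-disc at $0$ from $\Delta$, and cut $\Delta$ off at a large height. The image under $\Lambda$ of the resulting boundary passes successively below, to the right of, above, and to the left of $\zeta$. By the argument principle, $\Lambda$ takes the value $\zeta$ exactly once in $\Delta$. So there is a holomorphic map $\xi:\CC^+\to\Delta$ with $\Lambda(\xi(\omega))=\log\omega$. We define
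$$\psi(\omega):=Q(\xi(\omega))^2.$$
Then $|\psi|<1$, and $\psi(\omega)\to-1$ as $\omega\to\infty$. For small $\omega$, the map $\xi(\omega)$ is the local inverse of $\xi e^{-2\xi^2+k(\xi)}$ at $0$. Hence $\psi$ extends holomorphically to $0$, with real coefficients, and $\psi(\omega)=Q'(0)^2\omega^2+\cdots$.

We claim that the bounded harmonic function
$$H(\omega):=\arg\omega+\arg(1+\psi(\omega))$$
takes its values in $[0,\pi]$. On the left half of $\Delta$, the function $\Im\Lambda$ is bounded below, and its boundary values away from $0$ and $\infty$ are nonnegative. By the minimum principle and the estimates above, $\Im\Lambda>0$ at all points of $\overline\Delta$ with $\Re\xi<0$. In the same way $\Im\Lambda<\pi$ at all points with $\Re\xi>0$.

Let $\omega$ tend to a point of $(0,\infty)$. Then $\xi(\omega)$ stays in a compact subset of $\overline\Delta\setminus\{0\}$, and each of its limit points $\xi$ has $\Im\Lambda(\xi)=0$. Thus $\Re\xi\geq0$, and so $\Im(Q(\xi)^2)\geq0$. The limit values of $H$ therefore lie in $[0,\pi/2]$. At points of $(-\infty,0)$ they lie in $[\pi/2,\pi]$, for the same reason. The maximum principle proves the claim.

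It follows that $G(z):=(1+\psi(1/z))/z$ has nonnegative imaginary part on $\CC^-$. It is holomorphic at $\infty$ with real coefficients, and $G(z)=1/z+O(z^{-3})$. So $G$ is the Cauchy transform of a compactly supported probability measure $\mu$ with mean zero, and $\psi=\psi_\mu$. Since $\psi\to-1$ at infinity, $\mu$ has no atom at $0$.

Finally, suppose that $0<\theta(t)<\pi$, and let $Q(iy)=i\sqrt t$. The point $\omega=e^{\Lambda(iy)}\in\CC^+$ has argument $\theta(t)$, and $\psi_\mu(\omega)=-t$. By \eqref{eq:identify}, $\theta_\mu(t)=\theta(t)$. Such $t$ are dense in $(0,1)$, because $\theta$ is analytic and tends to $\pi/2$ at $0$. By continuity, $\theta_\mu=\theta$.
\end{proof}

Together with Proposition \ref{prop:reflect}(1) and \eqref{eq:form}, this lists all classes of compactly supported $\mu\in\cP$ with mean zero whose $S$-transform is nowhere real on $(-1,0)$. They correspond bijectively to the real-analytic functions $a$ on $[0,1)$ with $\sqrt t\,|a(t)|<\pi/2$.

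\section{Some examples}

We begin with the two centered distributions considered in \cite{RS}. The semicircle distribution has $\theta\equiv\pi/2$. Reflecting a measure at $0$ replaces $f_t(0)$ by $-\overline{f_t(0)}$, so by Theorem \ref{thm:AHK} we have $\theta_\mu\equiv\pi/2$ exactly when $\mu$ is symmetric. The class of the semicircle thus consists of all symmetric measures in $\cP$. The free Poisson distribution shifted by $-1$ has
$$S(z)=\frac{-z+\sqrt{z^2+4z}}{2z},\qquad \theta(t)=\arccos\frac{\sqrt t}2,$$
so it lies in a different class. By Proposition \ref{prop:inertia}, every member of that class gives mass $\frac23-\frac{\sqrt3}{2\pi}$ to $(0,\infty)$.

The assumption on the atom at $0$ cannot be dropped from Theorem \ref{thm:main}. Let $\gamma$ be the free Poisson distribution, and put $\mu_1=\frac12\delta_0+\frac12\delta_1$ and $\mu_2=\frac12\delta_0+\frac12\gamma$. The powers $\mu_j^{\boxplus s}$ live on $[0,\infty)$ and have the same atom at $0$ \cite{BB04}, so (3) holds. But $S_{\mu_2}(u)/S_{\mu_1}(u)=1/(1+2u)$ on $(-\frac12,0)$. This function is unbounded near $-\frac12$, so it is not a quotient of $S$-transforms of measures in $\cP_+$.

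Our last example shows that the inertia function is not determined by its germ at $0$, nor even by its values outside a small interval.

\begin{theorem}\label{thm:sharp}
Let $J\subset(0,1)$ be a nonempty open interval. There are compactly supported $\mu_1,\mu_2\in\cP$ with mean zero which have the same series $S/\tilde S$ and satisfy
$$\mu_1^{\boxplus s}((0,\infty))=\mu_2^{\boxplus s}((0,\infty))\qquad\text{whenever } s\geq1,\ 1/s\notin J,$$
but which are not freely congruent.
\end{theorem}

\begin{proof}
Fix $\tau\in J$, and let $\alpha\in(0,\tau)$ be small. Take free projections $p,q$ of trace $\alpha$ in a tracial $W^*$-probability space $(\mathcal A,\ff)$, and put
$$x=1-p/\alpha,\qquad y=1-q/\tau.$$
Then $\ff(x)=0$ and $\ff(y)>0$. Neither element is positive, so we first check that $xy$ has the moments of a measure on $\RR$.

The structure of two free projections is well known \cite{VDN}. They both vanish on a part of trace $1-2\alpha$. On the rest they form a direct integral of pairs of rank one projections in $M_2(\CC)$, with $0\leq\operatorname{Tr}(pq)\leq4\alpha(1-\alpha)$. In each of these blocks
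$$\operatorname{Tr}(xy)\leq2-\frac1\alpha+\frac3\tau,\qquad 0<\det(xy)=\Bigl(\frac1\alpha-1\Bigr)\Bigl(\frac1\tau-1\Bigr)<\frac1{\alpha\tau}.$$
For small $\alpha$ both eigenvalues are therefore real and negative. So the $\ff((xy)^n)$ are the moments of a compactly supported $\mu\in\cP$ with mean zero and $\mu((0,\infty))=1-2\alpha$. By Proposition \ref{prop:inertia},
\begin{equation}\label{eq:total}
\int_0^1\bigl(\pi-\theta_\mu(t)\bigr)\,dt=2\pi\alpha.
\end{equation}
The theorem of Raj Rao and Speicher \cite[Theorem 2.5]{RS} needs no positivity. It gives $S_{xy}=S_xS_y$ and $\tilde S_{xy}=\tilde S_xS_y$. Since $S_y(0)>0$, the series $S/\tilde S$ of $\mu$ is that of $x$, and so it does not depend on $\tau$.

Next we find where $\chi_\mu$ is real. The equation $\psi_y(\omega)=-t$ is the quadratic
$$(1-\tau)(1-t)\,\omega^2+\bigl(\tau-\alpha+(1-2\tau)t\bigr)\,\omega+\tau t=0,$$
with discriminant $t^2-2(\tau+\alpha-2\alpha\tau)t+(\tau-\alpha)^2$. For $0<t<1$ its roots $\omega_\tau^\pm(t)$ are nonzero. They are nonreal exactly on the open interval $I_\tau$ with endpoints
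$$\bigl(\sqrt{\tau(1-\alpha)}\pm\sqrt{\alpha(1-\tau)}\bigr)^2.$$
The same formulas hold for $x$, with $\tau$ replaced by $\alpha$, and $I_\alpha=(0,4\alpha(1-\alpha))$. As $\alpha\to0$, the intervals $I_\alpha$ and $I_\tau$ shrink to $0$ and $\tau$. Form the product over all four choices of signs,
$$P(\omega,t):=\prod_{\pm,\pm}\Bigl(\omega+\frac{1-t}t\,\omega_\alpha^\pm(t)\,\omega_\tau^\pm(t)\Bigr).$$
Its coefficients are rational functions of $t$ with no finite poles other than $0$ and $1$. By \eqref{eq:germ} and $S_{xy}=S_xS_y$, we have $P(\omega,-\psi_\mu(\omega))=0$ on the arc in $\CC^+$ traced by $\chi_\mu(-t)$ for small $t$. By analytic continuation this holds on all of $\CC^+$. Theorem \ref{thm:AHK} then gives $P(\chi_\mu(-t),t)=0$ for all $0<t<1$.

For small $\alpha$ the intervals $I_\alpha$ and $I_\tau$ are disjoint. So $\chi_\mu(-t)$ is nonreal for $t\in I_\alpha\cup I_\tau$, and real otherwise. The complement of $I_\alpha\cup I_\tau$ in $(0,1)$ consists of two intervals, on each of which the continuous function $\theta_\mu$ is constant, with value $0$ or $\pi$. For small $\alpha$ both are longer than $2\alpha$, so by \eqref{eq:total} the value is $\pi$. We have shown that
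$$0<\theta_\mu<\pi\ \text{ on } I_\alpha\cup I_\tau,\qquad \theta_\mu=\pi\ \text{ elsewhere}.$$

Now carry out the construction for two different points $\tau_1,\tau_2\in J$, with a common $\alpha$. Take $\alpha$ so small that $I_\alpha,I_{\tau_1},I_{\tau_2}$ are disjoint and the last two lie in $J$. Call the resulting measures $\mu_1,\mu_2$. Their inertia functions agree near $0$ by \eqref{eq:germ}, and hence on $I_\alpha$ by Proposition \ref{prop:reflect}(1). So they agree outside $J$. By \eqref{eq:total} they also have the same integral over $(0,1)$. Their integrals over $(0,t)$ therefore agree for every $t\in(0,1]\setminus J$, and Proposition \ref{prop:inertia} gives the stated equality of masses. But $\theta_{\mu_1}<\pi=\theta_{\mu_2}$ on $I_{\tau_1}$, so the measures are not freely congruent.
\end{proof}

By Proposition \ref{prop:inertia}, the mass $\mu^{\boxplus s}((0,\infty))$ is continuous in $s$ for $\mu\in\cP$. Hence condition (3) of Theorem \ref{thm:main} can be restricted to a given set of exponents if and only if that set is dense in $[1,\infty)$. In particular, the integer powers do not suffice.

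\end{document}
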